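\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\UU{\mathbb{U}}
\def\HH{\mathcal{H}}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{The Exact Bottleneck Width of\\ Deep Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with activation $t\mapsto t^k$, $d$ inputs and $L$ hidden layers computes forms of degree $k^L$. Kileel, Trager and Bruna showed that one layer of width $2d-2$ prevents such a network from filling the space of these forms at large depth, however wide the other layers are. They showed that width $2d$ does not, assuming a conjecture in commutative algebra, and left width $2d-1$ undecided. We determine the threshold unconditionally and in all cases. At layer $\ell$ it is $2d-1$ if $k^\ell=2$, or if $d=2$ and $k^\ell\le4$, and it is $2d$ otherwise. Moreover, any number of initial layers of width $2d$, with explicit integer weights, can be extended to a network that represents every real form of the output degree exactly. We also bound the depth that a narrow layer makes necessary. For width $w\geq 2d$ at layer $\ell$ it is $\frac{w-1}{w-d}\ell+\mathcal O(1)$ whenever $d-1$ divides $w-1$. In particular, the least possible width is exactly $2d$ at every fixed relative depth below one half.
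\end{abstract}

\section{Introduction}

Narrow hidden layers occur throughout deep learning, for example in autoencoders and compressed models. A basic question is how narrow a layer can be before it causes a loss of expressivity that the rest of the network cannot repair. For approximation, the minimal width has been studied in \cite{lu2017,hanin2017,park2021} for ReLU and in \cite{kidger2020} for general activations, including polynomial ones.

For the activation $t\mapsto t^k$, the question has an exact form. A network without biases and with $L$ hidden layers computes homogeneous polynomials of degree $k^L$. Its architecture is called \emph{filling} if these are Zariski dense in the space of all such polynomials. For one hidden layer and one output, the filling widths are given by the Alexander--Hirschowitz theorem \cite{alexander1995}; see \cite{arjevani2025} for the relation to optimization. The deep case was introduced by Kileel, Trager and Bruna \cite{kileel2019}. Later work treats the dimension of the function space \cite{kubjas2024,finkel2024}, identifiability \cite{usevich2025}, and minimal filling architectures, whose widths need not be unimodal \cite{dao2026}.

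In \cite{kileel2019}, a width is called an \emph{asymptotic bottleneck} at a given layer if it rules out filling at all large depths, whatever the other widths. For $d$ inputs, \cite[Theorem 19]{kileel2019} states that $2d-2$ is an asymptotic bottleneck. It also states that $2d$ is not one, conditionally on a conjecture of Nicklasson \cite{nicklasson2017} about ideals generated by powers of generic forms. This leaves two questions: whether the second statement holds without the conjecture, and what happens at width $2d-1$. To our knowledge, neither has been answered.

Our starting point is a construction that He, Mao and Xu \cite{he2023} developed for ReLU$^k$ networks. They write every monomial of degree $m$ as a combination of $m$-th powers of linear forms from a fixed integer grid. They then compute powers of degree $k^j$ by passing each form through $j$ layers with diagonal weights. We use this construction before and after the narrow layer, which reduces the problem to the algebra generated by the outputs of that layer. We also use diagonal weights in the narrow layers themselves. The question of which inputs those layers confuse then becomes a finite family of linear systems indexed by roots of unity. These systems give both the upper and the lower bound on the width.

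We prove three results.
\begin{itemize}
\item Layers $1,\dots,\ell$ may all have width $2d$, and the network can still represent every real form of degree $k^L$ exactly once $L\ge d\ell+\log_kd$. Only the output layer depends on the target (Theorem~\ref{thm:upper}).
\item Width $2d-1$ is an asymptotic bottleneck at layer $\ell$ unless $k^\ell=2$, or $d=2$ and $k^\ell\le4$. In those cases it is not. The obstruction sets in after a number of further layers that is independent of $\ell$ (Theorem~\ref{thm:exact}).
\item For a single layer of width $w\ge2d$, we give upper and lower bounds on the required depth. They agree up to an additive constant when $d-1$ divides $w-1$ (Theorem~\ref{thm:depth}). For the other widths a gap remains.
\end{itemize}

We end this section with the definitions. Section~\ref{sec:upper} constructs the networks of width $2d$, Section~\ref{sec:critical} treats width $2d-1$, and Section~\ref{sec:depth} studies the depth. Section~\ref{sec:conclusions} concludes.

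\begin{definition}
Let $\HH_D$ be the space of complex forms of degree $D$ in $x_1,\dots,x_d$. For $p=(p_1,\dots,p_w)\in\HH_D^w$ and $m\ge1$, put
\[
V_m(p)=\{G(p_1,\dots,p_w):\ G\text{ a form of degree }m\text{ in }w\text{ variables}\}\subseteq\HH_{mD}.
\]
We say that $p$ is an \emph{embedding} if $[x]\mapsto[p(x)]$ is a closed embedding $\PP^{d-1}\to\PP^{w-1}$ of complex projective spaces.
\end{definition}

\begin{definition}[Polynomial networks]
Let $d,k\ge2$. An architecture is a tuple $(d,w_1,\dots,w_L,q)$ of positive integers. With $w_0=d$ and $w_{L+1}=q$, it realizes the maps $x\mapsto A_{L+1}h_L(x)$, where
\[
h_0(x)=x,\qquad h_i(x)=\big(A_ih_{i-1}(x)\big)^k,\qquad A_i\in\RR^{w_i\times w_{i-1}}.
\]
Powers and products of vectors are taken coordinatewise. The architecture is \emph{filling} if the realized maps are Zariski dense in $\HH_{k^L}^q$. It is \emph{complete} if it realizes every real element of $\HH_{k^L}^q$.
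\end{definition}

\begin{definition}[Asymptotic bottleneck \cite{kileel2019}]
Fix $d,k$ and $\ell\ge1$. The width $w$ is an \emph{asymptotic bottleneck} at layer $\ell$ if, for all sufficiently large $L$, no architecture with $L$ hidden layers and $w_\ell=w$ is filling.
\end{definition}

A complete architecture is filling, and both properties are preserved when a hidden layer is widened. Real weights are Zariski dense among complex weights, so filling may be tested over $\CC$. Whenever a layer $\ell<L$ has been singled out, we write
\begin{equation}\label{eqn:notation}
D=k^\ell,\qquad E=k^{\ell-1},\qquad m=k^{L-\ell}.
\end{equation}
The group of $D$-th roots of unity is denoted by $\UU_D$.

\section{Representing Polynomials through Narrow Layers}\label{sec:upper}

We first show that wide layers on either side of layer $\ell$ impose no restriction beyond the degree. We then show that layer $\ell$ loses nothing if it computes an embedding, and we construct embeddings of width $2d$.

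\begin{lemma}[{He, Mao and Xu \cite[Lemma 1]{he2023}}]\label{lem:grid}
Every real form of degree $m$ in $z_1,\dots,z_w$ is a real linear combination of the $(m+1)^{w-1}$ powers
\[
(z_1+n_2z_2+\dots+n_wz_w)^m,\qquad n_j\in\{-\lfloor m/2\rfloor,\dots,m-\lfloor m/2\rfloor\}.
\]
\end{lemma}

\begin{lemma}\label{lem:reduction}
Let $1\le\ell<L$ and $w_\ell=w$.
\begin{enumerate}
\item[(a)] Fix $A_1,\dots,A_\ell$ and let $p=h_\ell$. Every realized map lies in $V_m(p)^q$. If $w_{\ell+1}=\dots=w_L=(m+1)^{w-1}$, there are fixed integer matrices $A_{\ell+1},\dots,A_L$ such that every real element of $V_m(p)^q$ is obtained from some $A_{L+1}$.
\item[(b)] We always have $h_\ell=g^k$ for some $g\in\HH_E^w$. If $w_1=\dots=w_{\ell-1}=(E+1)^{d-1}$, every real $g$ occurs.
\item[(c)] No architecture with $L$ hidden layers and $w_\ell=w$ is filling if
\[
\codim V_m(g^k)>w(\dim\HH_E-1)\qquad\text{for all }g\in\HH_E^w.
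\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The layers after $\ell$ compute forms of degree $m$ in $p$. For the converse, let the rows of $A_{\ell+1}$ be the vectors $(1,n_2,\dots,n_w)$ of Lemma~\ref{lem:grid}, and let $A_{\ell+2},\dots,A_L$ be identity matrices. The entries of $h_L$ are then the powers in that lemma, evaluated at $z=p$.

(b) Put $g=A_\ell h_{\ell-1}$. The case $\ell=1$ is immediate. For $\ell\geq 2$, use the construction in (a) with $z=x$ and degree $E$.

(c) Replacing a zero entry of $g$ by a nonzero form can only enlarge $V_m(g^k)$, and rescaling an entry does not change it. So all realized maps lie in the projection to the second factor of the constructible set
\[
\{(g,F)\in\PP(\HH_E)^w\times\HH_{mD}^q:\ F\in V_m(g^k)^q\}.
\]
If $\gamma$ is the least codimension of $V_m(g^k)$, this set has dimension at most
\[
w(\dim\HH_E-1)+q(\dim\HH_{mD}-\gamma)<q\dim\HH_{mD}.\qedhere
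\]
\end{proof}

We use two classical facts about a smooth complex projective variety $X\subset\PP^N$ of codimension $c\geq1$, with ideal sheaf $\mathcal I_X$.
\begin{itemize}
\item (Bertram, Ein and Lazarsfeld \cite[Proposition 1]{bel1991}.) If $X$ is cut out as a scheme by forms of degree at most $e$, then $H^1(\PP^N,\mathcal I_X(m))=0$ for $m\ge ce-N$.
\item (Mumford \cite{mumford1970}; see \cite[Section 1.8]{lazarsfeld2004}.) $X$ is cut out as a scheme by forms of degree at most $\deg X$.
\end{itemize}

\begin{lemma}\label{lem:normal}
Let $w>d$, and let $p\in\HH_D^w$ be an embedding whose image is cut out as a scheme by forms of degree at most $e$. Then $V_m(p)=\HH_{mD}$ for all $m\ge(w-d)e$. One may always take $e=D^{d-1}$.
\end{lemma}

\begin{proof}
The image $X$ is smooth, of codimension $w-d$ and degree $D^{d-1}$. The vanishing of $H^1(\mathcal I_X(m))$ says that forms of degree $m$ restrict onto $H^0(X,\mathcal O_X(m))$. Pulling back by $p$ identifies this space with $\HH_{mD}$, and it identifies the restriction map with $G\mapsto G(p)$.
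\end{proof}

Choose a prime $r$ that does not divide $k$. Define $2d$ linear forms by
\begin{equation}\label{eqn:frame}
\lambda_i(x)=x_i,\qquad \lambda_{d+i}(x)=\sum_{j=1}^dB_{ij}x_j,\qquad B_{ij}=r^{2^{(i-1)d+j}},\qquad i=1,\dots,d.
\end{equation}

\begin{lemma}\label{lem:frame}
Let $d\ge1$ and let $D$ be any power of $k$.
\begin{enumerate}
\item[(a)] Any $d$ of the forms \eqref{eqn:frame} are linearly independent.
\item[(b)] If no value occurs more than $d$ times in $\zeta\in\UU_D^{2d}$, then the system
\begin{equation}\label{eqn:system}
\lambda_j(x)=\zeta_j\lambda_j(y),\qquad j=1,\dots,2d,
\end{equation}
has only the solution $x=y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Products of the $B_{ij}$ over different sets of positions are different powers of $r$. Hence the terms in the expansion of any minor of $B$ have distinct $r$-adic valuations, and the minor is nonzero. This proves (a).

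For (b), substituting $x_j=\zeta_jy_j$ reduces \eqref{eqn:system} to
\[
My=0,\qquad M_{ij}=B_{ij}(\zeta_j-\zeta_{d+i}).
\]
Extend the $r$-adic valuation to $\mathbb Q(\UU_D)$. The algebraic integers $1-\zeta$, for $\zeta\in\UU_D\setminus\{1\}$, have product $D$, which is prime to $r$. So every nonzero difference of elements of $\UU_D$ has valuation zero. The nonzero terms in the expansion of $\det M$ therefore have distinct valuations, and $\det M\ne0$ unless every term vanishes.

If every term vanishes, the Frobenius--K\"onig theorem gives nonempty sets $I,J$ with $|I|+|J|=d+1$ and $M_{ij}=0$ on $I\times J$. Then the $d+1$ entries $\zeta_{d+i}$ $(i\in I)$ and $\zeta_j$ $(j\in J)$ are all equal, contrary to the hypothesis.
\end{proof}

These lemmas give our first main result.

\begin{theorem}\label{thm:upper}
Let $d,k\ge2$, $\ell,q\ge1$ and $L\ge d\ell+\log_kd$. The architecture with
\[
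w_1=\dots=w_\ell=2d,\qquad w_{\ell+1}=\dots=w_L=(m+1)^{2d-1}
\]
is complete. The matrices $A_1,\dots,A_L$ can be taken integral and independent of the target. If $k^\ell=2$, the same holds with $w_1=2d-1$.
\end{theorem}

\begin{proof}
Let $w=2d$, or $w=2d-1$ in the case $D=2$. Take the first $w$ forms \eqref{eqn:frame} as the rows of $A_1$, and let $A_2,\dots,A_\ell$ be identity matrices. Then
\[
p=h_\ell=(\lambda_1^D,\dots,\lambda_w^D).
\]
We show that $p$ is an embedding.

Let $x\ne0$. By Lemma~\ref{lem:frame}(a), at least $w-(d-1)\ge d$ of the numbers $\lambda_j(x)$ are nonzero. Hence $p(x)\ne0$, and the differential $v\mapsto(D\lambda_j(x)^{D-1}\lambda_j(v))_j$ is injective. It sends $x$ to $Dp(x)$, so the projective map is an immersion.

Suppose that $[p(x)]=[p(y)]$. After rescaling $y$, we have $p(x)=p(y)$, so $\lambda_j(x)=\zeta_j\lambda_j(y)$ for some $\zeta\in\UU_D^w$. Some value $\zeta_0$ occurs at least $d$ times in $\zeta$. This follows from Lemma~\ref{lem:frame}(b) if $w=2d$, and from the pigeonhole principle if $D=2$ and $w=2d-1$. Then $d$ of the forms vanish at $x-\zeta_0y$, so $x=\zeta_0y$. An injective immersion of a smooth complex projective variety is a closed embedding.

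The assumption on $L$ says that $m\ge dD^{d-1}$. Lemma~\ref{lem:normal} gives $V_m(p)=\HH_{mD}$, and Lemma~\ref{lem:reduction}(a) finishes the proof.
\end{proof}

\begin{remark}
The pigeonhole argument for $D=2$ is the one by which Balan, Casazza and Edidin \cite{balan2006} showed that $2d-1$ measurements suffice for real phase retrieval. The image of $p$ is a coordinatewise power of a linear space. Such varieties are studied in \cite{dey2020}.
\end{remark}

\section{The Critical Width $2d-1$}\label{sec:critical}

For $D\geq3$, a layer of width $2d-1$ typically confuses finitely many pairs of complex input directions. Each pair imposes one linear condition on the output. This alone does not rule out filling, because the pairs move with the weights. We must compare their number with the number of parameters.

\begin{definition}[Collisions]
A \emph{collision} of $p\in\HH_D^{2d-1}$ is a pair of linearly independent vectors $x,y\in\CC^d$ with $p(x)=p(y)\ne0$. It is \emph{regular} if the map $(x,y)\mapsto p(x)-p(y)$ has rank $2d-1$ there. Its \emph{functional} is $F\mapsto F(x)-F(y)$ on $\HH_{mD}$.
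\end{definition}

\begin{lemma}\label{lem:persist}
Suppose that some $p_0\in\HH_D^{2d-1}$ has $\gamma$ regular collisions with linearly independent functionals. Then $\codim V_m(p)\ge\gamma$ for every $p\in\HH_D^{2d-1}$.
\end{lemma}

\begin{proof}
By the implicit function theorem, every $p$ near $p_0$ has collisions near the given ones. Their functionals are still independent, and they vanish on $V_m(p)$. So the linear map $G\mapsto G(p)$ has rank at most $\dim\HH_{mD}-\gamma$ for all $p$ in a Euclidean open set. Its minors are polynomials in $p$, so the bound holds for all $p$.
\end{proof}

Regularity is easy to check when $p=(\lambda_j^D)_j$ for linear forms $\lambda_j$. If $\lambda_j(x)=\zeta_j\lambda_j(y)\ne0$ with $\zeta_j\in\UU_D$, the differential of $\lambda_j(x)^D-\lambda_j(y)^D$ is
\begin{equation}\label{eqn:regular}
(u,v)\mapsto D\lambda_j(x)^{D-1}\big(\lambda_j(u)-\zeta_j\lambda_j(v)\big).
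\end{equation}
Such a collision is therefore regular if the $2d-1$ linear equations $\lambda_j(u)=\zeta_j\lambda_j(v)$ have a one-dimensional solution space.

Call $\zeta\in\UU_D^{2d-1}$ \emph{balanced} if no value occurs in it more than $d-1$ times, and put
\[
\delta(d,D)=\frac{\#\{\text{balanced }\zeta\in\UU_D^{2d-1}\}}{2D}.
\]

\begin{lemma}\label{lem:count}
Let $d\ge2$ and $p\in\HH_D^{2d-1}$.
\begin{enumerate}
\item[(a)] If $m\ge D^{2d-3}$, then $\codim V_m(p)\ge\delta(d,D)$.
\item[(b)] If $D\ge4d+3$ and $m\ge4d^2$, then $\codim V_m(p)\ge2dD^{d-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda_1,\dots,\lambda_{2d-1}$ be linear forms. For a balanced $\zeta$ and an index $j$, consider the square system
\begin{equation}\label{eqn:square}
\lambda_j(x)=\lambda_j(y)=0,\qquad \lambda_i(x)=\zeta_i\lambda_i(y)\quad(i\ne j).
\end{equation}
By Lemma~\ref{lem:frame}(b) in dimension $d-1$, it is nonsingular when $\lambda_j=x_d$ and the other forms are those of \eqref{eqn:frame} in $x_1,\dots,x_{d-1}$. There are finitely many pairs $(\zeta,j)$, so a generic choice of the forms makes all these systems nonsingular. Fix such a choice and put $p_1=(\lambda_i^D)_i$.

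For balanced $\zeta$, the $2d-1$ equations $\lambda_i(x)=\zeta_i\lambda_i(y)$ have a nonzero solution. By \eqref{eqn:square}, the solution space meets each hyperplane $\lambda_j(y)=0$ only at the origin. So it is a line, and its nonzero points have $\lambda_j(y)\ne0$ for all $j$. Since $\zeta$ is not constant, $x$ and $y$ are independent. By \eqref{eqn:regular}, they form a regular collision.

The ordered pair $([x],[y])$ determines the ratios $\zeta_j=\lambda_j(x)/\lambda_j(y)$ up to a common factor. Thus each unordered pair $\{[x],[y]\}$ arises from at most $2D$ words $\zeta$. We obtain $\gamma$ distinct unordered pairs, where $\gamma\ge\delta(d,D)$. Conversely, multiplying $\zeta$ by an element of $\UU_D$, or inverting it, gives the same unordered pair, and inversion reverses its order. So $\gamma=\delta(d,D)$.

Next we perturb $p_1$ to make these pairs disjoint. Triples $(x,y,z)$ of pairwise independent vectors, up to a common scalar, form a variety of dimension $3d-1$. For each triple, the equations $p(x)=p(y)=p(z)$ are $2(2d-1)$ independent linear conditions on $p$, because $D\ge2$. As $2(2d-1)>3d-1$, a generic $p$ admits no such triple. Choose a generic $p_0$ near $p_1$. The $\gamma$ collisions persist as regular collisions of $p_0$, and their unordered pairs remain distinct. If two pairs shared a point, rescaling would give a forbidden triple. So they involve $2\gamma$ distinct points of $\PP^{d-1}$.

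Evaluations at $2\gamma$ distinct points are independent on forms of degree at least $2\gamma-1$, as one sees from products of linear forms. Since $2\gamma\le D^{2d-2}\le mD$, Lemma~\ref{lem:persist} applies.

(b) Let $p_0$ consist of $x_1^D$ together with $x_j^D$ and $(x_1+x_j)^D$ for $2\le j\le d$. Let $\Gamma$ be the set of nonreal $t$ for which $t^D$ and $(1+t)^D$ are real. For all integers $0<\beta<\alpha<D$, there is exactly one $t$ in the upper half-plane with $\arg t=\pi\alpha/D$ and $\arg(1+t)=\pi\beta/D$. Hence
\[
|\Gamma|=(D-1)(D-2)\ge4dD.
\]
Choose $\Gamma'\subseteq\Gamma$ of size $4dD$ and closed under conjugation.

For $x=(1,t_2,\dots,t_d)$ with all $t_j\in\Gamma'$, the pair $(x,\bar x)$ is a collision. The associated linear equations are
\[
u_1=v_1,\qquad u_j=\frac{t_j}{\bar t_j}\,v_j,\qquad u_1+u_j=\frac{1+t_j}{1+\bar t_j}\,(v_1+v_j).
\]
The two fractions differ because $t_j$ is not real. So $v_1$ determines the solution, and the collision is regular.

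By tensor-product interpolation, evaluations on the grid $\{1\}\times(\Gamma')^{d-1}$ are independent on forms of degree at least $(d-1)(4dD-1)$, and thus on $\HH_{mD}$. The grid splits into $\frac12(4dD)^{d-1}\ge2dD^{d-1}$ conjugate pairs. Lemma~\ref{lem:persist} proves the claim.
\end{proof}

\begin{remark}
The double points of a generic map $\PP^{d-1}\to\PP^{2d-2}$ are counted by the classical double point formula \cite[Section 9.3]{fulton1998}. Diagonal layers let us exhibit them directly. Part (b) is needed only to make the depth in Theorem~\ref{thm:exact} uniform in $\ell$.
\end{remark}

In two small cases there are enough parameters to compensate for the collisions.

\begin{lemma}\label{lem:small}
Let $d=2$, $D\in\{3,4\}$ and $m\ge5$. The forms $G(\lambda_1^D,\lambda_2^D,\lambda_3^D)$, with $G$ of degree $m$ and $\lambda_j$ linear, are Zariski dense in $\HH_{mD}$.
\end{lemma}

\begin{proof}
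It suffices to find one point at which the differential of $(G,\lambda)\mapsto G(\lambda^D)$ is onto. Take $\lambda=(x_1,x_2,-x_1-x_2)$ and $p=\lambda^D$.

A collision satisfies $\lambda_j(x)=\zeta_j\lambda_j(y)$ for some $\zeta\in\UU_D^3$. The $\zeta_j$ are distinct, since otherwise $x$ and $y$ would be proportional. Conversely, distinct $\zeta_j$ give one collision up to scaling, namely
\begin{equation}\label{eqn:nodes}
\lambda(y)=(\zeta_2-\zeta_3,\ \zeta_3-\zeta_1,\ \zeta_1-\zeta_2).
\end{equation}
So $p$ has no base points and is generically injective. Its image is therefore an irreducible plane curve of degree $D$, and
\[
\dim V_m(p)=\binom{m+2}2-\binom{m-D+2}2=mD+1-\delta,
\]
where $\delta=1$ for $D=3$ and $\delta=3$ for $D=4$.

There are collisions $(x^s,y^s)$, $1\le s\le\delta$, whose images $P_s=p(x^s)$ are distinct in $\PP^2$ and have no zero coordinate. For $D=3$ this is clear from \eqref{eqn:nodes}. For $D=4$, that formula gives the three permutations of $(16,-4,-4)$.

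Choose $G$ such that $\nabla G(P_s)$ is the $s$-th unit vector for each $s$. This is possible for $m\ge5$. Indeed, take a product of squares of linear forms that vanishes at the other points but not at $P_s$. Its multiples of degree $m$ have zero gradient at the other points and arbitrary gradient at $P_s$.

Let $\mu_j$ be a linear form independent of $\lambda_j$. The image of the differential contains $V_m(p)$ and the forms $F_j=(\partial_jG)(p)\,\lambda_j^{D-1}\mu_j$. We have
\[
F_j(x^s)-F_j(y^s)=\partial_jG(P_s)\,(P_s)_j\left(\frac{\mu_j(x^s)}{\lambda_j(x^s)}-\frac{\mu_j(y^s)}{\lambda_j(y^s)}\right).
\]
The last factor is nonzero because $\mu_j/\lambda_j$ is injective on $\PP^1$. For $s,j\le\delta$, these numbers thus form an invertible diagonal matrix. The collision functionals vanish on $V_m(p)$, so $F_1,\dots,F_\delta$ are independent modulo $V_m(p)$. Hence the differential is onto.
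\end{proof}

We can now classify the bottlenecks.

\begin{theorem}\label{thm:exact}
Let $d,k\ge2$ and $\ell\ge1$, and put
\[
w^*=\begin{cases}2d-1,&\text{if }k^\ell=2,\text{ or if }d=2\text{ and }k^\ell\le4,\\ 2d,&\text{otherwise.}\end{cases}
\]
A width $w$ is an asymptotic bottleneck at layer $\ell$ if and only if $w<w^*$. More precisely:
\begin{enumerate}
\item[(a)] If $w\ge w^*$, there is a filling architecture with $w_\ell=w$ for every sufficiently large $L$.
\item[(b)] If $w_\ell<w^*$ and $k^{L-\ell}\ge(4d+2)^{2d}$, the architecture is not filling.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:upper} covers $w\ge2d$ and the case $D=2$. It remains to treat $d=2$, $D\in\{3,4\}$ and $w=3$. Take $q=1$ and $w_1=\dots=w_\ell=3$, with $A_2,\dots,A_\ell$ identity matrices. By Lemma~\ref{lem:reduction}(a), one architecture realizes $G(\lambda^D)$ for all real $G$ and $\lambda$. It is filling by Lemma~\ref{lem:small}.

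(b) We may assume that $w_\ell=w^*-1$, and we verify the hypothesis of Lemma~\ref{lem:reduction}(c).

Suppose first that $w^*=2d$. We need the codimension of $V_m(p)$ to exceed
\[
\kappa(d)=(2d-1)\left(\binom{E+d-1}{d-1}-1\right).
\]
Since $E+1\le D$, we have $\kappa(d)<2dD^{d-1}$. So Lemma~\ref{lem:count}(b) settles the case $D\ge4d+3$. For $3\le D\le4d+2$, Lemma~\ref{lem:count}(a) applies, and it suffices to prove
\begin{equation}\label{eqn:compare}
\delta(d,D)>\kappa(d).
\end{equation}

We use induction on $d$. Appending two distinct letters to a balanced word gives a balanced word, so
\[
\delta(d+1,D)\ge D(D-1)\,\delta(d,D).
\]
With $N=\binom{E+d-1}{d-1}\ge d$, and using $E\le D/2$ and $D\ge3$, we also have
\[
\frac{\kappa(d+1)}{\kappa(d)}=\frac{2d+1}{2d-1}\left(1+\frac{NE}{d(N-1)}\right)\le\frac53(1+E)\le D(D-1).
\]
Thus \eqref{eqn:compare} passes from $d$ to $d+1$. The initial cases are as follows.
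\begin{itemize}
\item For $D\ge6$, we have $\delta(2,D)=\frac12(D-1)(D-2)>\frac32D\ge3E=\kappa(2)$.
\item For $D=5$, we have $E=1$ and $\delta(2,5)=6>3=\kappa(2)$.
\item For $D=4$, there are $360$ words with multiplicities $(2,2,1)$ and $240$ with multiplicities $(2,1,1,1)$. Since $E\le2$, we get $\delta(3,4)=75>25\ge\kappa(3)$.
\item For $D=3$, there are $90$ words with multiplicities $(2,2,1)$. Since $E=1$, we get $\delta(3,3)=15>10=\kappa(3)$.
\end{itemize}
This proves \eqref{eqn:compare} whenever $w^*=2d$.

Now suppose that $w^*=2d-1$, so that $w_\ell=2d-2$. That this width is an asymptotic bottleneck is due to \cite{kileel2019}; we include an argument to obtain the stated depth. Here $w_\ell(\dim\HH_E-1)\le2d^2<m$, so it suffices to show that $\codim V_m(g^k)\ge m$.

If $d=2$, then $\dim V_m(g^k)\le m+1$, while $\dim\HH_{mD}\ge2m+1$. If $D=2$, the entries of $g$ are linear. As in Lemma~\ref{lem:persist}, we may assume that they are generic. Choose independent vectors $u,v$ such that $g_1,\dots,g_{d-1}$ vanish at $u$ and $g_d,\dots,g_{2d-2}$ vanish at $v$. The map $F\mapsto F(su+tv)$ sends $\HH_{2m}$ onto a space of dimension $2m+1$. It sends $V_m(g^2)$ into the forms in $s^2,t^2$, which have dimension $m+1$. This gives the required codimension.
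\end{proof}

\begin{remark}
A network with biases and $n$ inputs homogenizes to a network without biases, with $d=n+1$ inputs and one more neuron per layer. Conversely, setting $x_1=1$ in Theorem~\ref{thm:upper} turns the first neuron of each narrow layer into a bias. So for $n\ge2$ and $k^\ell\ge3$, the threshold for filling the polynomials of degree at most $k^L$ with biases is $2n+1$.
\end{remark}

\section{The Depth Required by a Narrow Layer}\label{sec:depth}

Theorem~\ref{thm:upper} uses about $d\ell$ layers, because it bounds the degrees of the equations of the image by $D^{d-1}$. If the earlier layers may be wide, we can choose an embedding with much smaller equations. We place $\PP^{d-1}$ inside a fixed variety on which it has equations of low degree, and we map that whole variety finitely to $\PP^{w-1}$. Fitting ideals then transfer the equations at a constant cost. Their use in bounds of this kind goes back to Gruson, Lazarsfeld and Peskine \cite{glp1983}.

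\begin{lemma}\label{lem:equations}
Let $w\ge2d$ and $t=\lfloor(w-1)/(d-1)\rfloor$, so that $t\geq2$. There are constants $C_0,\ell_0$, depending only on $d,k,w$, with the following property. For every $\ell\ge\ell_0$, there is a real $g\in\HH_E^w$ such that $g^k$ is an embedding whose image is cut out as a scheme by forms of degree at most $C_0E^{1/(t-1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a graph with equations of low degree.} Put
\[
b=\lceil E^{1/(t-1)}\rceil,\qquad a_j=b^{j-1}\quad(1\le j<t),\qquad a_t=E-\sum_{j<t}a_j.
\]
Since $\sum_{j<t}a_j=o(E)$, we can choose $\ell_0$ such that $1\le a_t<b^{t-1}$ for $\ell\ge\ell_0$. Write $a_t=\sum_{j<t}c_ja_j$ with digits $0\le c_j<b$.

Let $Y=(\PP^{d-1})^t$, with coordinate vectors $u^{(1)},\dots,u^{(t)}$. Let $X_\ell\subset Y$ be the image of
\[
[x]\mapsto([x^{a_1}],\dots,[x^{a_t}]).
\]
This map is a closed embedding because $a_1=1$. Put
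\[
\phi_j=(u^{(j-1)})^b\quad(2\le j<t),\qquad \phi_t=\prod_{j<t}(u^{(j)})^{c_j}.
\]
The $2\times2$ minors of the matrices $(u^{(j)},\phi_j)$, $2\le j\le t$, cut out $X_\ell$ as a scheme. Indeed, on the graph defined by the earlier equations, $\phi_j$ is a nonzero multiple of $x^{a_j}$. So the $j$-th set of minors defines the graph of $[x]\mapsto[x^{a_j}]$ over it. Every minor has degree at most $b$ in each coordinate vector.

\emph{Step 2: one map for all $\ell$.} Embed $Y$ by the Segre map, so that linear forms are multilinear forms in $u^{(1)},\dots,u^{(t)}$. For $w$ such forms, put
\[
\Phi=[\lambda_1^k:\dots:\lambda_w^k].
\]
Since $w>t(d-1)=\dim Y$, generic forms have no common zero on $Y$.

For fixed $\ell$, a generic $\Phi$ embeds $X_\ell$, by the usual dimension count. Let $\widehat X$ be the affine cone over $X_\ell$ without its vertex. It is smooth of dimension $d$. Independent pairs $u,v\in\widehat X$, up to a common scalar, form a family of dimension $2d-1$. For each pair, $\lambda(u)^k-\lambda(v)^k$ is a nonzero polynomial in $\lambda$. So the tuples $(\lambda_j)$ for which all $w$ differences vanish have codimension $w>2d-1$, and a generic tuple identifies no pair. Likewise, the pairs $([u],[v])$ with $0\ne v\in T_u\widehat X$ form a family of dimension $2d-2$, and $\lambda(u)^{k-1}\lambda(v)$ is a nonzero polynomial in $\lambda$. So a generic $\Phi$ is also an immersion on $X_\ell$.

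Countably many proper algebraic subsets cannot contain all real tuples. We may therefore fix real forms $\lambda_j$ such that $\Phi$ is defined on all of $Y$ and embeds $X_\ell$ for every $\ell\ge\ell_0$. Put
\[
g_j(x)=\lambda_j(x^{a_1},\dots,x^{a_t}).
\]
Then $g\in\HH_E^w$, and $g^k$ is an embedding with image $\Phi(X_\ell)$.

\emph{Step 3: equations of the image.} Let $R=\bigoplus_{s\ge0}R_s$, where $R_s$ consists of the forms of multidegree $(sk,\dots,sk)$ on $Y$. Let $S=\CC[z_1,\dots,z_w]$ act on $R$ through $z_j\mapsto\lambda_j^k$. Since these forms have no common zero on $Y$, the graded $S$-module $R$ is finitely generated. Fix a finite homogeneous presentation with generators $f_1,\dots,f_\nu$, in which all generators and relations have degree at most $C_1$. Neither $\nu$ nor $C_1$ depends on $\ell$.

Multiply each minor from Step 1 by all monomials that bring it into $R_b$. The resulting elements generate an ideal $J\subset R$ that still defines $X_\ell$. As an $S$-module, $J$ is generated by their products with the $f_i$. Thus $R/J$ has a homogeneous presentation with $\nu$ generators and with matrix entries of degree at most $b+C_1$. The $\nu\times\nu$ minors of this matrix have degree at most $\nu(b+C_1)$, and they generate the zeroth Fitting ideal of $R/J$.

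Fitting ideals are independent of the presentation and commute with base change \cite[Section 20.2]{eisenbud1995}. Let $S_j$ be the coordinate ring of the chart $z_j=1$, and let $I_j\subset S_j$ be the ideal of $\Phi(X_\ell)$. On this chart, $R/J$ becomes the coordinate ring of $X_\ell\cap\{\lambda_j\ne0\}$. As $\Phi$ embeds $X_\ell$, this module is $S_j/I_j$, whose zeroth Fitting ideal is $I_j$. So the minors cut out $\Phi(X_\ell)$ as a scheme. Since $b\le2E^{1/(t-1)}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:depth}
Let $d,k\ge2$, $w\ge2d$ and $t=\lfloor(w-1)/(d-1)\rfloor$. There is a constant $C=C(d,k,w)>0$ such that the following hold for all $\ell,q\ge1$.
\begin{enumerate}
\item[(a)] If $L\ge\frac t{t-1}\ell+C$, there is a complete architecture with $L$ hidden layers, $q$ outputs and $w_\ell=w$.
\item[(b)] If an architecture with $w_\ell=w$ and $L\ge\ell+C$ is filling, then $L\ge\frac{w-1}{w-d}\ell-C$.
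\end{enumerate}
The two coefficients of $\ell$ are equal when $d-1$ divides $w-1$.
\end{theorem}

\begin{proof}
(a) For $\ell<\ell_0$, use Theorem~\ref{thm:upper}. For $\ell\ge\ell_0$, realize the tuple $g^k$ of Lemma~\ref{lem:equations} at layer $\ell$ by Lemma~\ref{lem:reduction}(b). Lemma~\ref{lem:normal} gives $V_m(g^k)=\HH_{mD}$ as soon as
\[
k^{L-\ell}\ge(w-d)\,C_0\,k^{(\ell-1)/(t-1)}.
\]
Lemma~\ref{lem:reduction}(a) then gives a complete architecture.

(b) We have
\[
\dim V_m(p)\le(2m)^{w-1},\qquad \dim\HH_E\le D^{d-1},\qquad \dim\HH_{mD}\ge\frac{(mD)^{d-1}}{(d-1)!}.
\]
By Lemma~\ref{lem:reduction}(c), filling requires
\[
\frac{(mD)^{d-1}}{(d-1)!}\le(2m)^{w-1}+wD^{d-1}.
\]
For $C$ large, the condition $L\ge\ell+C$ makes the last term at most half of the left side. Then
\[
m^{w-d}\ge\frac{D^{d-1}}{2^w(d-1)!}.
\]
Taking logarithms and using \eqref{eqn:notation} proves the claim.
\end{proof}

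Together, Theorems~\ref{thm:exact} and~\ref{thm:depth} describe how narrow a deep network can be at a given fraction of its depth.

\begin{corollary}\label{cor:profile}
Fix $d,k\ge2$, $q\ge1$ and $0<\tau<1$. Let $W_L$ be the least width of layer $\lfloor\tau L\rfloor$ among filling architectures with $L$ hidden layers and $q$ outputs. For all large $L$,
\[
\max\left\{2d,\ 1+\left\lceil\frac{d-1}{1-\tau}\right\rceil\right\}\le W_L\le\max\left\{2d,\ d+(d-1)\left\lfloor\frac1{1-\tau}\right\rfloor\right\}.
\]
The same bounds hold for complete architectures. They differ by at most $d-1$, and they give $W_L=2d$ for $\tau<1/2$.
\end{corollary}

\begin{proof}
Let $t_0=\lfloor1/(1-\tau)\rfloor+1\ge2$, so that $\tau t_0/(t_0-1)<1$. The right side is $w=\max\{2d,1+(d-1)t_0\}$. For this width, Theorem~\ref{thm:depth}(a) applies with $t\ge t_0$ and gives the upper bound.

Both $\ell=\lfloor\tau L\rfloor$ and $L-\ell$ tend to infinity, so Theorem~\ref{thm:exact}(b) gives $W_L\ge2d$. For large $L$, Theorem~\ref{thm:depth}(b) excludes each of the finitely many $w\ge2d$ with $\tau(w-1)>w-d$. Hence $(W_L-1)(1-\tau)\ge d-1$.
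\end{proof}

\begin{remark}
Some assumption that $L-\ell$ is large is needed in Theorems~\ref{thm:exact}(b) and~\ref{thm:depth}(b). Fr\"oberg, Ottaviani and Shapiro \cite{fos2012} showed that a generic complex form of degree $kE$ is a sum of $k^{d-1}$ $k$-th powers. So with one output, the last hidden layer can have width $k^{d-1}$ at every depth.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have determined the asymptotic bottlenecks of polynomial networks for every input dimension, activation degree and layer. The threshold is $2d$, except that it is $2d-1$ for the first layer of a quadratic network and for three further pairs $(k,\ell)$ with two inputs. No conjecture on generic forms is needed, and width $2d$ allows exact representation over the reals with fixed hidden weights.

Two quantitative questions remain. When $d-1$ does not divide $w-1$, the coefficients in Theorem~\ref{thm:depth} differ; for $w=2d$ and $d\ge3$, they are $2-1/d$ and $2$. Also, Theorem~\ref{thm:depth}(a) uses wide layers before the narrow one. We do not know whether its depth can be attained when all of the first $\ell$ layers are narrow.

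\end{document}
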